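# Identifiability of Under-Reported Hawkes Processes with Unknown Detection and False-Alarm Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Event logs in epidemiology, criminology and neuroscience miss real events and contain spurious ones, usually at unknown rates. It has been unclear whether a Hawkes process can be recovered from such a log: second-order statistics do not suffice, and existing guarantees concern special parametric models. This work determines exactly which multivariate linear Hawkes models generate the same recorded process when every event type has an unknown detection probability and an unknown false-alarm rate. The dimension is arbitrary, and the kernels are arbitrary nonnegative integrable functions. The excitation graph and the reproduction number are always identifiable. All other parameters are identifiable up to two explicit ambiguities, caused by types that trigger nothing and by types that have identical effects. For kernels in a known finite-dimensional space, a linear least-squares estimator recovers all parameters at the parametric rate under a non-degeneracy condition.

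## 1. Introduction

The *Hawkes process* (Hawkes, 1971) is a standard model for streams of events that trigger further events. Its excitation kernels encode Granger causality (Eichler et al., 2017), which makes it a basic tool for learning influence networks. When all events are recorded, the model is determined by its first two moments (Bacry & Muzy, 2016).

However, complete records are rare. Infections go undiagnosed, crimes go unreported, and spike detectors make errors in both directions. A missed event still has offspring, so two recorded events with a missed common cause can look like direct excitation. The error rates are seldom known. The question is therefore whether the record alone separates the dynamics from the reporting mechanism.

### 1.1. Prior Work and Challenges

Shelton et al. (2018) and Mei et al. (2019) developed algorithms for inference with missing events. Das et al. (2025) fit spatiotemporal Hawkes models to under-reported crime data, with known reporting rates. In discrete time, Wilting & Priesemann (2018) estimate the branching ratio of a first-order process under subsampling. Bracher & Held (2021) show that different reporting probabilities can give identical second-order moments. Trouleau et al. (2021) treat a different corruption, random time shifts.

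The closest work is by Bonnet et al. (2024), who study Hawkes processes contaminated by Poisson noise of unknown rate. They find univariate and bivariate parametric cases in which the spectrum does or does not determine the model, and they leave general identifiability open, particularly in higher dimensions. Martinez Herrera (2024) explores the spectral approach for thinned processes.

**Challenges.** The likelihood of an incomplete record integrates over all missed events. Spectral methods avoid this integral, but they discard information needed to find the reporting rates. To our knowledge, nonparametric identifiability under unknown thinning has not been established even for one event type.

### 1.2. Contributions

We allow missed and spurious events simultaneously, and we make two contributions.

**Exact Characterization of Identifiability.** We give necessary and sufficient conditions for two models to generate the same record. No smoothness, bounded support, sparsity or genericity is assumed. With all detection probabilities equal to one, the result settles identifiability from the full law for the noisy Hawkes model of Bonnet et al. (2024), in every dimension.

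**Estimation by Linear Least Squares.** We derive a moment equation that involves only recorded events and is linear in a lifted parameter. For kernels in a known finite-dimensional space, it yields an estimator with error $O_P(T^{-1/2})$ from one record of length $T$.

## 2. Background

### 2.1. Problem Statement

An event is a point $x=(i,s)$ of $\mathcal X=[d]\times\mathbb R$, with type $i$ and time $s$. The true events form a process $N$, and the learner sees a corrupted process $Y$. Two examples are as follows.

- **Epidemic data.** Types are regions. Each region reports its own unknown fraction of infections, along with some false positives.
- **Neural data.** Types are neurons. Spike sorting drops some spikes and labels some noise as spikes.

A quantity is *identifiable* if it has the same value in all models that generate the given law of $Y$.

### 2.2. Existing Work: Second-Order Methods

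Consider one type with kernel $\alpha e^{-\beta t}$, mean rate $\Lambda$, detection probability $p$ and false-alarm rate $\nu$. By the covariance formula of Hawkes (1971), the record has mean rate $p\Lambda+\nu$ and covariance density
$$p^2\Lambda\,\frac{\alpha(2\beta-\alpha)}{2(\beta-\alpha)}\,e^{-(\beta-\alpha)|t|},\qquad t\ne0 .$$
These give three numbers for five unknowns, so higher-order information is necessary.

### 2.3. Challenges

First, some ambiguities are real. If a type has no offspring, thinning it is the same as lowering its intensity. An exact theorem must find every such ambiguity.

Second, thinning need not destroy linearity. A birth process with intensity $\mu+\alpha N(0,t)$ is a gamma-mixed Poisson process, and its thinned version still has an intensity that is affine in the recorded count. A stationary Hawkes process with locally flat kernels imitates this example over short times. The proof must handle such kernels, as well as cancellations between types.

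## 3. Problem Formulation

### 3.1. Generative Model

Let $N$ be the stationary Hawkes process in which type $j$ has conditional intensity
$$\mu_j+\sum_{(i,s)\in N,\ s<t}h_{ij}(t-s).\tag{1}$$
The record $Y$ is generated in two steps.

1. Each event of type $i$ is kept independently with probability $p_i\in(0,1]$.
2. An independent Poisson process of type-$i$ false alarms, with rate $\nu_i\ge0$, is added.

All of $(\mu,h,p,\nu)$ are unknown. We use the equivalent parameters
$$a_i=1/p_i,\qquad b_j=p_j\mu_j,\qquad k_{ij}=p_jh_{ij},\qquad \nu_j .$$
Thus $k_{ij}$ is the intensity of the *recorded* type-$j$ children of a true type-$i$ event.

### 3.2. A Moment Equation for the Record

Vectors indexed by types are viewed as functions on $\mathcal X$. Integrals over $\mathcal X$ sum over types and integrate over time. Write
$$Y(F)=\sum_{x\in Y}F(x),\qquad P_u=\prod_{x\in Y}(1+u(x)),\qquad (K\chi)(i,s)=\sum_j\int k_{ij}(t-s)\chi(j,t)\,dt .$$

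**Lemma 3.1.** *Let $u$ and $\chi$ be bounded and integrable, with $-\frac12\le u\le0$. Suppose that $u$ vanishes after time $0$ and $\chi$ vanishes before time $0$. Then*
$$\mathbb E\big[P_uY(\chi)\big]=\mathbb E\Big[P_u\Big(\int(b+\nu)\chi+Y\Big(\frac{a+u}{1+u}\,K\chi\Big)-\int\nu(a+u)K\chi\Big)\Big].\tag{2}$$

The proof is in Sec. B. Eq. (2) is a regression of the future on the past, reweighted by $P_u$. Varying $u$ is what separates $a$ from $k$.

## 4. Identifiability Analysis

### 4.1. Analysis Setup

Every model considered, including the competing one, satisfies the following assumption.

**Assumption 4.1 (Stationarity).** We have $\mu_j\ge0$. Each $h_{ij}$ is nonnegative, integrable and zero on $(-\infty,0]$. The spectral radius of $(\int h_{ij})_{ij}$, called the *reproduction number*, is below one. Every type has mean rate $\Lambda_i>0$ in $N$.

**Definition 4.2 (Sterile Types and Twins).** The *onset* of type $i$ is
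$$o_i=\sup\{t\ge0:\ k_{ij}=0\text{ a.e. on }(0,t)\text{ for all }j\}.$$
Type $i$ is *sterile* if $o_i=\infty$. Non-sterile types $i$ and $i'$ are *twins* if $k_{ij}(o_i+\cdot)=k_{i'j}(o_{i'}+\cdot)$ a.e. for all $j$. This relation partitions the non-sterile types into *twin classes*.

### 4.2. Main Result

**Theorem 4.3.** *Two models $(a,b,k,\nu)$ and $(a',b',k',\nu')$ generate the same law of $Y$ if and only if the following hold.*

*(a) $k_{ij}=k'_{ij}$ a.e. for all $i,j$.*

*(b) $b_i+\nu_i=b'_i+\nu'_i$ for every $i$, and $\nu_i=\nu_i'$ for every non-sterile $i$.*

*(c) For every twin class $C$, the vector $c=a'-a$ satisfies*
$$\sum_{i\in C}c_ib_i=0,\qquad \sum_{i\in C}c_i\,k_{li}(t-o_i)=0\quad\text{for all $l$ and a.e. }t .$$

**Corollary 4.4.**

1. *The graph $\{(i,j):h_{ij}\neq0\}$ and the reproduction number are always identifiable.*
2. *If $i$ is non-sterile and alone in its twin class, then $p_i$, $\nu_i$, $\mu_i$ and all kernels $h_{li}$ are identifiable. In particular, a univariate model is identifiable if and only if $h\ne0$.*
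3. *Suppose that $p$ is known, or that its entries are known to be equal and $h\neq0$. Then $p$ and $h$ are identifiable, as are $\mu_i$ and $\nu_i$ for every non-sterile $i$.*

The proofs are in Sec. C. Three remarks help to interpret the result.

First, unknown under-reporting never creates ambiguity about which types excite which. Each kernel is always known up to a positive factor.

Second, that factor is determined through the offspring of missed events. This is why it is lost for a sterile type.

Third, condition (c) describes the only other loss. Missed events of twin types have the same consequences, so only their combined intensity is visible. For example, if two twins have no incoming excitation, missed events can be reassigned from one to the other.

## 5. Algorithm Design

Suppose now that $k_{ij}=\sum_{m=1}^M\theta_{ijm}\psi_m$. The $\psi_m$ are known, linearly independent, integrable functions with bounded support in $[0,\infty)$.

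**Assumption 5.1 (Distinct Immediate Effects).** On every interval $(0,\epsilon)$, the rows $(h_{ij})_j$, $i\in[d]$, are nonzero and pairwise distinct as elements of $L^1$.

For histogram kernels, this holds for almost all coefficients. As in linear methods for self-calibration (Ling & Strohmer, 2018), we treat products of unknowns as new unknowns.

**The Moment Step.** Enumerate the pairs $(u,\epsilon)$ in which $\epsilon>0$ is rational and $u$ is a step function with rational breakpoints, rational values in $[-\frac12,0]$, and bounded support before time $0$. For each pair, put
$$F_{im}(i',s)=\frac{\mathbf 1\{i'=i\}}{\epsilon}\int_0^\epsilon\psi_m(t-s)\,dt,\qquad Z_j=\frac{P_u\,Y(\mathbf 1_{\{j\}\times(0,\epsilon)})}{\epsilon},$$
$$X=P_u\cdot\Big(1,\ \ Y\Big(\frac{uF_{im}}{1+u}\Big),\ \ Y\Big(\frac{F_{im}}{1+u}\Big),\ \ -\int uF_{im}\Big)_{i,m}\in\mathbb R^{3dM+1}.$$
Eq. (2) becomes $\mathbb EZ_j=(\mathbb EX)^\top\vartheta_j$, where
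$$\vartheta_j=(\beta_j,\ \theta_{ijm},\ a_i\theta_{ijm},\ \nu_i\theta_{ijm})_{i,m},\qquad \beta_j=b_j+\nu_j-\sum_ia_i\nu_i\int k_{ij}.$$
Estimate $\mathbb EX$ and $\mathbb EZ_j$ by averaging over all time shifts whose window lies in $[0,T]$.

**The Regression Step.** For each $j$, solve the equations of the first $L$ pairs by least squares.

**The Rescaling Step.** For each $i$, regress the estimates of $(a_i\theta_{ijm})_{j,m}$ and $(\nu_i\theta_{ijm})_{j,m}$ on the estimate of $(\theta_{ijm})_{j,m}$. This gives $a_i$ and $\nu_i$. Then $\beta_j$ gives $b_j$.

**Theorem 5.2.** *Under Assumptions 4.1 and 5.1, there is an $L_0$, depending on the model, such that for each fixed $L\ge L_0$ the estimates of $(a,b,\theta,\nu)$ have error $O_P(T^{-1/2})$.*

The proof is in Sec. H. One may take for $L_0$ the first index at which the vectors $\mathbb EX$ span $\mathbb R^{3dM+1}$.

## 6. Conclusion

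We characterized all linear Hawkes models that are consistent with a record corrupted by unknown thinning and unknown Poisson false alarms. Sterile types and twins are the only sources of ambiguity, and neither affects the graph or the reproduction number. The same analysis justifies a least-squares estimator.

**Limitations.** Detection must be independent across events, and the reporting rates must be constant in time. Inhibition and entirely unobserved types are not covered. The estimation guarantee is asymptotic and parametric, and we do not bound $L_0$.

---

# Supplementary Material

## A. Notation

For $x=(i,s)$ and $y=(j,t)$, let $H(x,y)=h_{ij}(t-s)$, and define
$$(H\phi)(x)=\int H(x,y)\phi(y)\,dy,\qquad (H^*\phi)(y)=\int\phi(x)H(x,y)\,dx .$$
We use the same notation for $K$ and for $R=\sum_{m\ge1}H^m$, whose kernels $r_{ij}$ are integrable. Note that $R=H+HR$, $K\phi=H(p\phi)$ and $\Lambda=\mu+H^*\Lambda$.

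These operators are convolutions with integrable functions. Hence they are bounded on $L^1$ and $L^\infty$, and they send bounded functions to uniformly continuous ones. We always use the continuous versions. For every $y=(j,t)$,
$$H\big(\epsilon^{-1}\mathbf 1_{\{j\}\times(t,t+\epsilon)}\big)\to H(\cdot,y)\quad\text{in }L^1\text{ as }\epsilon\to0.\tag{3}$$

Let $\mathbb B=L^1\cap L^\infty(\mathcal X)$, a Banach algebra. "Small" refers to its norm. Let $\mathbb B_t$ consist of the elements that vanish after time $t$. Both $H$ and $R$ preserve $\mathbb B_t$.

For a time interval $J$, let $\mathbf 1_J$ be the indicator of $[d]\times J$. Let $\mathbb B(J)$ consist of the elements of $\mathbb B$ supported in a bounded subinterval of $J$. Let $\mathcal F(J)$ be the $\sigma$-field on $\mathcal X$ generated by the null sets and the functions $H\chi$, $\chi\in\mathbb B(J)$. It records the influence that a point has during $J$. By (3), $H(\cdot,(j,\tau))$ is $\mathcal F(\tau,t)$-measurable whenever $\tau<t$.

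A product $\prod_{l=1}^mH\chi_l$ is *separated* if the $\chi_l$ are supported in pairwise disjoint bounded intervals.

**Fact A.1.** *Every product $\prod_{l=1}^mH\chi_l$ with $\chi_l\in\mathbb B(J)$ is a limit in $\mathbb B$ of sums of separated products of $m$ factors, with supports in $J$.*

*Proof.* Cut a bounded interval containing the supports into intervals $I$ of length at most $\epsilon$. Expand each $\chi_l$ as $\sum_I\chi_l\mathbf 1_I$. The terms that use some interval twice have total absolute value at most a constant times $\big(\sup_I\|H\mathbf 1_I\|_\infty\big)\sum_lH|\chi_l|$. The supremum tends to zero with $\epsilon$ because the kernels are integrable. ∎

## B. The Generating Functional

For $\phi$ in a small fixed open ball $\mathcal U\subset\mathbb B$ around zero, define
$$w=(1+\phi)e^{-H\phi},\qquad \lambda=\Lambda+R^*(\phi\lambda),\qquad \pi=\lambda e^{H\phi},\qquad n=(1+\phi)\lambda=w\pi.\tag{4}$$
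The equation for $\lambda$ is solved by a Neumann series. It implies
$$\lambda=\mu+H^*n,\qquad n-\Lambda=(I+R^*)(\phi\lambda).$$
The functions $w-1$, $\lambda-\Lambda$ and $\pi-\Lambda$ depend analytically on $\phi$. The map $\phi\mapsto w-1$ has derivative $I-H$ at zero. It is therefore a local analytic diffeomorphism of $\mathbb B$, and also of each $\mathbb B_t$. So every small $u$ determines a unique small $\phi$ through $w=1+pu$.

**Lemma B.1.** *Put $W(u)=\int\mu\phi+\int\nu u$. Then $W(u)=\log\mathbb EP_u$ for small $u\le0$, and the gradient of $W$ is $\Gamma=\nu+p\pi$. Two models generate the same law of $Y$ if and only if their functions $W$ agree near zero.*

*Proof.* We use the cluster representation of Hawkes & Oakes (1974). Immigrants form a Poisson process of intensity $\mu$, and each event $x$ independently has a Poisson process of children with intensity $H(x,\cdot)$.

Let $1+\tilde\phi(x)$ be the expected product of $1+pu$ over the cluster rooted at $x$. The Poisson generating functional gives
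$$1+\tilde\phi=(1+pu)e^{H\tilde\phi},\qquad \log\mathbb EP_u=\int\mu\tilde\phi+\int\nu u .$$
Since $|\tilde\phi|\le(I+R)|pu|$, the function $\tilde\phi$ is small. Hence $\tilde\phi=\phi$.

Differentiating $1+\phi=we^{H\phi}$ gives $\dot\phi=e^{H\phi}\dot w+(1+\phi)H\dot\phi$. Integrate against $\lambda$ and use $\lambda=\mu+H^*n$ to obtain $\int\mu\dot\phi=\int\pi\dot w$. This gives the gradient.

Equal laws give $W=W'$ at small $u\le0$. Analyticity of $(\alpha,\beta)\mapsto(W-W')(\alpha u^++\beta u^-)$ extends this to all small $u$. Conversely, $W$ determines the joint generating function of the counts in disjoint bounded sets on an open subset of its domain. Hence it determines the law. ∎

Let $u\in\mathbb B_t$ be small. After time $t$ we have $H\phi=0$, and so $\pi=\lambda$. Everywhere, $n=(a+u)(\Gamma-\nu)$. Therefore, for $\chi\in\mathbb B$ vanishing before $t$,
$$\int\chi\Gamma=\int(b+\nu)\chi+\int(a+u)(\Gamma-\nu)\,K\chi.\tag{5}$$

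*Proof of Lemma 3.1.* Let $u\le0$ be small. Differentiating $\mathbb EP_u$ in nonpositive directions and using linearity gives
$$\mathbb E\big[P_uY(F/(1+u))\big]=\mathbb EP_u\int F\Gamma,\qquad F\in\mathbb B.\tag{6}$$
So (5) gives (2) for small $u$. For general $u$, replace $u$ by $\alpha u$. Both sides of (2) are analytic on the disc $|\alpha-1|<1$, where $|1+\alpha u|\le1$. They agree for small $\alpha>0$, and hence at $\alpha=1$. ∎

## C. Proof of the Main Result (Theorem 4.3)

Subtracting the versions of (5) for two models produces a relation of the following kind inside one model.

**Definition C.1.** A pair $(g,q)\in\mathbb B^2$ is *$t$-balanced* if, for some $f\in\mathbb B$,
$$\int g(\pi-\Lambda)+\int q(w-1)=\int f\phi\lambda\qquad\text{for all }\phi\in\mathcal U\cap\mathbb B_t.\tag{7}$$
By analyticity, it suffices that (7) hold for small $\phi$. We call $g$ $t$-balanced if $(g,0)$ is.

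Let $S_t=\{(i,s):s+o_i<t\}$ be the set of points that can have a child before time $t$. Outside $S_t$, $H\phi=0$ for all $\phi\in\mathbb B_t$. The main technical result is the following.

**Theorem C.2.** *If $(g,q)$ is $t$-balanced, then $q=0$ a.e. on $S_t$. Moreover, for every bounded $\mathcal F(-\infty,t)$-measurable $\Theta$ that vanishes outside $S_t$,*
$$\int\Lambda g\Theta=0,\qquad R(g\Theta)=0.\tag{8}$$

The proof is in Sec. D. Since $H=R-HR$ and $\mu=\Lambda-H^*\Lambda$, Eq. (8) also gives $H(g\Theta)=0$ and $\int\mu g\Theta=0$. We need one more lemma, proved in Sec. G.

**Lemma C.3.** *Let $\omega$ be bounded or integrable. Suppose that $\int\omega\Pi=0$ for every separated product $\Pi$ of at least two factors with supports in $J$. Then $\int\omega\Theta=0$ for every bounded $\mathcal F(J)$-measurable $\Theta$ that vanishes on $\{H\mathbf 1_J=0\}$ and makes $\omega\Theta$ integrable.*

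### Comparing Two Models

Suppose that the laws agree, so that $\Gamma=\Gamma'$. Put $c=a'-a$ and $\delta=\nu-\nu'$. In terms of the quantities (4) of the unprimed model,
$$(a'+u)(\Gamma-\nu')=(aw+c)(p\pi+\delta)=n+cp\pi+a\delta w+c\delta .$$
For small $\phi\in\mathbb B_t$ and $\chi\in\mathbb B$ vanishing before $t$, the two versions of (5) therefore give
$$\int(b+\nu-b'-\nu')\chi+\int(K\chi-K'\chi)\,n=\int(cp\pi+a\delta w+c\delta)\,K'\chi.\tag{9}$$
Subtract the case $\phi=0$ and use $n-\Lambda=(I+R^*)(\phi\lambda)$. This shows that
$$(cp\,K'\chi,\ a\delta\,K'\chi)\quad\text{is $t$-balanced.}\tag{10}$$

By Theorem C.2, $\delta K'\chi=0$ on $S_t$. Applying (8) with $\Theta=e^{H\phi}\mathbf 1_{S_t}$, and using $\lambda=\Lambda+R^*(\phi\lambda)$, gives $\int_{S_t}cp\pi K'\chi=0$. So $S_t$ contributes nothing to the right side of (9). Outside $S_t$, we have $\pi=\lambda$ and $w=1+\phi$.

Now fix $y=(j,t)$ and let $\chi$ concentrate at $y$ as in (3). With $Q=K'(\cdot,y)$, we obtain $\delta Q=0$ on $S_t$, and
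$$b_j+\nu_j-b_j'-\nu_j'+\int\big(K(\cdot,y)-Q\big)n=\int_{S_t^c}\big(cp\lambda+a\delta(1+\phi)+c\delta\big)Q.\tag{11}$$
Only times before $t$ enter (11).

### Recovering $k$, $b$ and $\nu$

For $\zeta\in\mathbb B_t$ and small $\epsilon$, choose $\phi\in\mathbb B_t$ with
$$1+\phi=\frac{\Lambda+\epsilon\zeta}{\Lambda+\epsilon H^*\zeta}\quad\text{before }t .$$
Then $n=\Lambda+\epsilon\zeta$ and $\lambda=\Lambda+\epsilon H^*\zeta$ before $t$. So $1+\phi$ is the only quantity in (11) that is not affine in $\epsilon$.

Let $\iota$ be the restriction of $\zeta-H^*\zeta$ to times before $t$. It ranges over all of $\mathbb B_t$, and $H^*\zeta=R^*\iota$ before $t$. The coefficient of $\epsilon^2$ in (11) gives
$$\iint\iota(x)\,R(x,z)\,\frac{a\delta Q}{\Lambda^2}(z)\,\iota(z)\,dx\,dz=0\qquad\text{for all }\iota\in\mathbb B_t.$$
The kernel of this quadratic form is integrable. It vanishes unless $x$ precedes $z$, so it cannot cancel against its transpose. Thus it is zero a.e.

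Consequently, $\delta Q$ is supported on *root types*, meaning types $i$ with $h_{li}=0$ for all $l$. On such types, $\lambda=\mu>0$ and $a(1+\phi)=n/b$. Since $p\lambda=b+K^*n$, the coefficient of $\epsilon$ in (11) gives, for a.e. $x$ before $t$,
$$K(x,y)-Q(x)=\int_{S_t^c}K(x,z)c(z)Q(z)\,dz+\frac{\delta Q}{b}(x).\tag{12}$$
The last term is read as zero on non-root types.

For a.e. $x\notin S_t$, both $K(x,y)$ and the integral in (12) vanish. Hence $Q(x)=0$ on non-root types, and $(b_i+\delta_i)Q(x)=0$ on a root type $i$. For a root type, equality of the recorded mean rates gives $b_i+\delta_i=p_i'\Lambda_i'>0$. So $Q=0$ a.e. outside $S_t$.

It follows that $\delta Q=0$ everywhere and that the right sides of (11) and (12) vanish. Therefore, for every $j$,
$$K(\cdot,y)=K'(\cdot,y),\qquad b_j+\nu_j=b_j'+\nu_j',\qquad \delta K(\cdot,y)=0 .$$
This proves (a) and (b).

### Recovering $a$

Let $\Pi=\prod_{l=1}^mH\chi_l$ be separated, with $m\ge2$. Order the factors so that the interval of $\chi_1$ is the latest, and let $t$ be its left endpoint. Apply (10) with $\chi=a\chi_1$, so that $K'\chi=H\chi_1$. Theorem C.2 with $\Theta=\prod_{l\ge2}H\chi_l$ gives
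$$\int cb\,\Pi=0,\qquad K(c\,\Pi)=0 .$$
So Lemma C.3 applies with $J=\mathbb R$, both to $\omega=cb$ and to $\omega=cK(x,\cdot)$ for each $x$.

For a twin class $C$ and a bounded interval $I$, let $E=\{(i,s):i\in C,\ s+o_i\in I\}$. We claim that $E\in\mathcal F(\mathbb R)$. The onset time
$$\sigma(i,s)=s+o_i=\inf\{t:H\mathbf 1_{(-\infty,t)}(i,s)>0\}$$
is measurable. Fix $i_0\in C$. A point $z$ with $\sigma(z)<\infty$ has its type in $C$ exactly when
$$H\chi(z)=H\chi\big(i_0,\sigma(z)-o_{i_0}\big)$$
for every indicator $\chi$ of a type and a bounded rational interval. This proves the claim.

Taking $\Theta=\mathbf 1_E$ and $x=(l,0)$ yields
$$|I|\sum_{i\in C}c_ib_i=0,\qquad\int_I\sum_{i\in C}c_ik_{li}(t-o_i)\,dt=0 .$$
As $I$ is arbitrary, (c) follows.

### The Converse

Assume (a)–(c). Given a small $u$, let $\Psi=H\phi=K(a\phi)$. Then $a\phi=a(e^\Psi-1)+ue^\Psi$. Define $\phi'$ by
$$a'\phi'=a\phi+c(e^\Psi-1).$$
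The function $\Psi$ vanishes on sterile types. Within a twin class, $\Psi(i,s)$ depends only on $s+o_i$. Hence (c) gives
$$K\big(c(e^\Psi-1)\big)=0,\qquad\int bc\,(e^\Psi-1)=0 .$$
The first identity and (a) show that $H'\phi'=\Psi$. So $1+\phi'=(1+p'u)e^{H'\phi'}$, and $\phi'$ is the small solution for the primed model.

Now compare $W'(u)=\int(b'a'\phi'+\nu'u)$ with $W(u)=\int(ba\phi+\nu u)$. On sterile types, $a'\phi'=a\phi=u$, so the integrands agree by (b). On the other types, $b'=b$ and $\nu'=\nu$, so the integrals agree by the second identity. Lemma B.1 completes the proof. ∎

### Proof of Corollary 4.4

The graph is determined by $k$. Let $\bar K=(\int k_{ij})_{ij}$, $D=\operatorname{diag}(a)$ and $D'=\operatorname{diag}(a')$. Rows of $\bar K$ agree within twin classes and vanish for sterile types, so (c) gives $\bar KD'\bar K=\bar KD\bar K$. Hence $(\bar KD')^{m+1}=(\bar KD)^m\bar KD'$, and symmetrically. By Gelfand's formula, the reproduction numbers agree.

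Since $\Lambda_i>0$, the nonnegative vector $(b_i,(k_{li})_l)$ is nonzero. So (c) forces $c=0$ on any class on which $c$ is constant. This proves the remaining identifiability claims. Finally, if $d=1$ and $h=0$, only $b+\nu$ is determined. ∎

## D. Proof of Theorem C.2

For a pair $(g,q)$, define
$$\kappa=\Lambda^{-1}\big(H^*(\Lambda g)+q-H^*q\big).$$
We use two lemmas, proved in Secs. E and F.

**Lemma D.1.** *Let $(g,q)$ be $t$-balanced and let $\tau<t$.*

*(i) For each $\phi\in\mathcal U\cap\mathbb B_\tau$, a.e. at times in $(\tau,t)$,*
$$H^*\big(g(\pi-\Lambda)-q(w-1)\big)=\kappa\,(\lambda-\Lambda).\tag{13}$$

*(ii) For $\chi_1,\dots,\chi_m\in\mathbb B(\tau,t)$ and continuous $\Phi:\mathbb R^m\to\mathbb R$, the pair*
$$\big(g\,\Phi(H\chi_1,\dots,H\chi_m),\ \ q\,\Phi(-H\chi_1,\dots,-H\chi_m)\big)$$
*is $\tau$-balanced.*

*(iii) If $q=0$, then $g\Theta$ is $\tau$-balanced for every bounded $\mathcal F(\tau,t)$-measurable $\Theta$.*

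**Lemma D.2.** *If $g$ is $t$-balanced, then $H^*(\Lambda g)=0$ before time $t$.*

**The Function $q$.** Apply Lemma D.1(ii) with $\chi_1=\mathbf 1_{(\tau,t)}$ and $\Phi(s)=\max(-s,0)$. This shows that $(0,\tilde q)$ is $\tau$-balanced, where $\tilde q=qH\mathbf 1_{(\tau,t)}$. Let $\tilde\kappa$ belong to this pair. For $\tau'<\tau$ and small $\phi\in\mathbb B_{\tau'}$, Eq. (13) reads
$$-H^*\big(\tilde q(w-1)\big)=\tilde\kappa\,(\lambda-\Lambda)\quad\text{a.e. at times in }(\tau',\tau).\tag{14}$$

Take $w=1+\epsilon\zeta$, where $\zeta\in\mathbb B_{\tau'}$ is positive before $\tau'$. The Taylor coefficients of $\phi$ and $\lambda$ in $\epsilon$ satisfy
$$\phi_1=(I+R)\zeta,\qquad\phi_2=(I+R)\big(\zeta H\phi_1+\tfrac12(H\phi_1)^2\big),$$
$$\lambda_1=R^*(\Lambda\phi_1),\qquad\lambda_2=R^*(\Lambda\phi_2+\phi_1\lambda_1)\ \ge\ H^*(\Lambda\zeta H\zeta).$$
The left side of (14) is linear in $\epsilon$, so $\tilde\kappa\lambda_2=0$ a.e. at times in $(\tau',\tau)$.

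Let $y=(j,s)$ with $j$ a non-root type. Almost every $z$ with $H(z,y)>0$ lies in $S_s$, and $\zeta H\zeta>0$ on $S_{\tau'}$. So $\lambda_2(y)>0$ once $\tau'<s$ is close enough to $s$. Using rational $\tau'$, we conclude that $\tilde\kappa=0$ a.e. before $\tau$ on non-root types. On root types, $\lambda=\Lambda$.

Thus the right side of (14) always vanishes. Integrate (14) over $(\tau',\tau)$, and recall that $w-1$ is an arbitrary small element of $\mathbb B_{\tau'}$. We get
$$q\cdot H\mathbf 1_{(\tau,t)}\cdot H\mathbf 1_{(\tau',\tau)}=0\quad\text{a.e. before }\tau'.$$
For each $z\in S_t$ there are rational $\tau'<\tau<t$, later than $z$, for which the last two factors are positive at $z$. Hence $q=0$ a.e. on $S_t$.

**The First Identity in (8).** Let $\Pi=\prod_{l=1}^mH\chi_l$ be separated, with $m\ge2$ and supports before $t$. Let $(\tau',\tau)$ be the earliest of its intervals, belonging to $\chi_m$. By the preceding step, $qH\chi_1=0$. So Lemma D.1(ii) shows that $\tilde g=g\prod_{l<m}H\chi_l$ is $\tau$-balanced. Lemma D.2 gives
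$$\int\Lambda g\Pi=\int\chi_mH^*(\Lambda\tilde g)=0 .$$
Now apply Lemma C.3 with $\omega=\Lambda g$ and $J=(-\infty,t)$.

**The Second Identity in (8).** By Lemma D.2, the function $\kappa$ of $(\tilde g,0)$ vanishes before $\tau$. Integrating (13) against $\chi_m$ gives $\int g\Pi(\pi-\Lambda)=0$ for small $\phi\in\mathbb B_{\tau'}$. The linear part of this identity is
$$\int\Lambda g\Pi\,H\phi+\int\Lambda\phi\,R(g\Pi)=0 .$$
The first integral vanishes by the first identity in (8). By continuity, $R(g\Pi)=0$ at all times up to $\tau'$.

Fix $x$ with time $s<t$. We have shown that Lemma C.3 applies to $\omega=gR(x,\cdot)$ and $J=(s,t)$. This $\omega$ vanishes before $s$. After $s$, the $\sigma$-fields $\mathcal F(J)$ and $\mathcal F(-\infty,t)$ have the same trace, and $S_t$ coincides with $\{H\mathbf 1_J>0\}$. Hence $R(g\Theta)(x)=0$. For $s\ge t$ this is immediate, since $S_t$ lies before $t$. ∎

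## E. Proof of Lemma D.1

The linear part of (7) shows that $f=Rg+\kappa$ before $t$. This expression is $L^1$-continuous in $(g,q)$. Hence the $t$-balanced pairs form a linear space that is closed under $L^1$ limits within $\mathbb B^2$. They are also $\tau$-balanced for every $\tau<t$.

(i) Differentiate (7) at $\phi\in\mathbb B_\tau$ in a direction $\chi\in\mathbb B(\tau,t)$. The function $R^*(\chi\lambda)$ vanishes before $\tau$, whereas $\phi$ and $H\phi$ vanish after $\tau$. So (4) gives
$$\dot\lambda=R^*(\chi\lambda),\qquad\dot\pi=R^*(\chi\lambda)+\pi H\chi,\qquad\dot w=\chi-wH\chi,$$
and the derivative of $\phi\lambda$ is $\chi\lambda$. As $\chi$ is arbitrary,
$$H^*(g\pi-qw)+q=(f-Rg)\lambda=\kappa\lambda\quad\text{a.e. at times in }(\tau,t).$$
Subtracting the case $\phi=0$ gives (13).

(ii) Integrate (13) against $\chi\in\mathbb B(\tau,t)$. The right side becomes $\int R(\chi\kappa)\phi\lambda$. So $(gH\chi,-qH\chi)$ is $\tau$-balanced. Repeating this from the latest interval to the earliest proves the claim for separated products. Fact A.1 extends it to all monomials $\Phi$. The functions $H\chi_l$ are bounded, so the Weierstrass theorem extends it to continuous $\Phi$.

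(iii) This follows from (ii) by the monotone class theorem. ∎

## F. Proof of Lemma D.2

Put $A(z,x)=H(z,x)/\Lambda(x)$ and $B(x,z)=R(x,z)/\Lambda(z)$. Let $y=(j,\tau)$ with $\tau<t$. Call $\Theta$ *admissible for $y$* if it is bounded, is $\mathcal F(\tau,t)$-measurable, and vanishes where $H(\cdot,y)=0$.

**An Averaging Identity.** For admissible $\Theta$ and $\gamma=\Lambda g\Theta$, we claim that
$$\int\gamma(z)\big(A(z,x)+B(x,z)\big)dz=B(x,y)\int\gamma\qquad\text{for a.e. $x$ before }\tau.\tag{15}$$

By Lemma D.1(iii), the function
$$g_\epsilon=g\Theta\,\mathbf 1\{H(\cdot,y)>\epsilon\}/H(\cdot,y)$$
is $\tau$-balanced. Apply (13) to $(g_\epsilon,0)$ with $\phi\in\mathbb B_{\tau'}$, where $\tau'<\tau$. Both sides are continuous in time, so the identity also holds at $y$. With $\gamma_\epsilon=\gamma\mathbf 1\{H(\cdot,y)>\epsilon\}$, its linear part is
$$\int\gamma_\epsilon\Big(H\phi+\frac{R^*(\Lambda\phi)}{\Lambda}\Big)=\frac{R^*(\Lambda\phi)(y)}{\Lambda_j}\int\gamma_\epsilon .$$
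Let $\epsilon\to0$. Since $\phi$ and $\tau'<\tau$ are arbitrary, (15) follows.

It suffices to prove that $\int\gamma=0$ for every admissible $\Theta$. Indeed, taking truncations of $H(\cdot,y)$ for $\Theta$ then gives $H^*(\Lambda g)(y)=0$. Suppose instead that $\int\gamma\ne0$. We will show that $r_{jj}$ is a positive constant on $(0,\infty)$.

**Continuity of the Incoming Kernels.** Since $\gamma$ is bounded, the left side of (15) is bounded and uniformly continuous in $x$. So every $r_{lj}$ has a bounded, uniformly continuous version on $(0,\infty)$. The same holds for
$$h_{lj}=r_{lj}-\sum_ih_{li}*r_{ij},$$
and $h_{lj}(0+)=r_{lj}(0+)$. We use these versions, so (15) holds for every $x$ before $\tau$. Set $v_l=h_{lj}(0+)/\Lambda_j$.

**Restriction to a Level Set.** Let $x=(l,s)$ and $s\uparrow\tau$ in (15). Since $\gamma$ vanishes after $\tau$, we get
$$\int\Lambda g\Theta\,\big(A(\cdot,(l,\tau))-v_l\big)=0\qquad\text{for every admissible }\Theta .$$
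The function $\Delta_l=A(\cdot,(l,\tau))-v_l$ is $\mathcal F(\tau,t)$-measurable. Replace $\Theta$ by $\Theta\mathbf 1\{|\Delta_l|>\epsilon\}/\Delta_l$ and let $\epsilon\to0$. This shows that the set $\{\Delta_l\ne0\}$ contributes nothing to $\int\gamma$.

We may thus multiply $\Theta$ successively by $\mathbf 1\{\Delta_l=0\}$, for $l=1,\dots,d$, without changing $\int\gamma$. After doing so,
$$A(z,(l,\tau))=v_l\qquad\text{for all $l$ and a.e. $z$ with }\gamma(z)\neq0.\tag{16}$$
Admissibility gives $v_j>0$.

If $v_i>0$, then (16) shows that $\Theta$ is also admissible for $(i,\tau)$. Comparing the two instances of (15) gives
$$r_{li}/\Lambda_i=r_{lj}/\Lambda_j\quad\text{a.e., for all $l$, whenever }v_i>0.\tag{17}$$

**Moving the Time $\tau$.** Let $U(\tau')$ be the integral of $\gamma$ over the points before $\tau'$. The function $U$ is absolutely continuous, and $U(\tau)\ne0$. Choose $\epsilon>0$ so that $U\neq0$ on $[\tau-\epsilon,\tau]$, and so that each $h_{lj}/\Lambda_j$ varies by at most $v_j/2$ on subintervals of $(0,\infty)$ of length at most $\epsilon$.

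Let $\tau'\in(\tau-\epsilon,\tau)$. By (16), almost every $z=(i,s)$ with $\gamma(z)\ne0$ has the following properties.

- If $s<\tau'$, then $H(z,(j,\tau'))>0$.
- If $s>\tau'$, then $v_i>0$.

The function $g\Theta$ is $\tau$-balanced. Apply (15) to it at the point $(j,\tau')$, with the admissible multiplier $\mathbf 1\{H(\cdot,(j,\tau'))>0\}$. By the first property, this multiplier simply restricts $\gamma$ to times before $\tau'$. Subtract the result from (15) at $(j,\tau)$. For $x$ before $\tau-\epsilon$, writing $\rho(s)=B(x,(j,s))$, we obtain
$$U(\tau)\rho(\tau)-U(\tau')\rho(\tau')=\sum_i\int_{\tau'}^\tau\gamma(i,s)B(x,(i,s))\,ds=\int_{\tau'}^\tau U'(s)\rho(s)\,ds .$$
The last step uses the second property and (17).

So $U\rho$ is absolutely continuous, with derivative $U'\rho$. Since $U\ne0$, the function $\rho$ is constant on $(\tau-\epsilon,\tau)$. Let $x$ range over all type-$j$ points before $\tau-\epsilon$. Then $r_{jj}$ is constant on every interval of length $\epsilon$ in $(0,\infty)$. Hence $r_{jj}\equiv\Lambda_jv_j>0$ on $(0,\infty)$, which contradicts integrability. ∎

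## G. Proof of Lemma C.3

By Fact A.1, the hypothesis extends to all products of at least two functions $H\chi$ with $\chi\in\mathbb B(J)$. Let $J_0\subset J$ be a bounded interval. The finite signed measure $\omega(H\mathbf 1_{J_0})^2dz$ then annihilates all polynomials in these functions. By the monotone class theorem, it annihilates every bounded $\mathcal F(J)$-measurable function. Apply this to
$$\Theta\,\mathbf 1\{H\mathbf 1_{J_0}>\epsilon\}\,(H\mathbf 1_{J_0})^{-2}.$$
Let $\epsilon\to0$ and $J_0\uparrow J$, and use dominated convergence. ∎

## H. Proof of Theorem 5.2

**Rank of the Population Equations.** Suppose that $\xi=(\xi^0,\xi^1_{im},\xi^2_{im},\xi^3_{im})$ is orthogonal to $\mathbb EX$ for every pair $(u,\epsilon)$. For $\ell=1,2,3$, put
$$Q^\ell=\sum_{i,m}\xi^\ell_{im}F_{im},\qquad\eta_i^\ell=\sum_m\xi^\ell_{im}\psi_m .$$
As $\epsilon\to0$, $Q^\ell(i,s)\to\eta^\ell_i(-s)$ in $L^1$.

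For $-\frac12\le u,\tilde u\le0$, we have $|P_u-P_{\tilde u}|\le Y(|u-\tilde u|)$. The covariance density of $Y$ is integrable, so $\mathbb EX$ is $L^1$-continuous in such $u$. The orthogonality therefore extends to all such $u\in\mathbb B_0$. By (6) and analyticity, for all small $u\in\mathbb B_0$,
$$\xi^0+\int Q^1u\Gamma+\int Q^2\Gamma-\int Q^3u=0 .$$
Substitute $u=a(w-1)$ and $\Gamma=\nu+p\pi$. This shows that
$$\int Q^1n+\int g\pi+\int qw\tag{18}$$
does not depend on small $\phi\in\mathbb B_0$, where $g=pQ^2-Q^1$ and $q=a(\nu Q^1-Q^3)$. Thus $(g,q)$ is $0$-balanced.

Under Assumption 5.1, all onsets are zero, so $S_0$ consists of all points before time $0$. On $S_0$, time is $\mathcal F(-\infty,0)$-measurable because it equals the onset time $\sigma$. Type is measurable too. Indeed, $z$ has type $i$ exactly when $H\chi(z)=H\chi(i,\sigma(z))$ for every indicator $\chi$ of a type and a bounded rational interval before $0$.

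Theorem C.2 therefore gives $g=q=0$ before time $0$. Letting $\epsilon\to0$ yields $p_i\eta_i^2=\eta_i^1$ and $\eta_i^3=\nu_i\eta_i^1$. Hence $g=q=0$ everywhere.

By (18), again with $\epsilon\to0$, the integral of $\eta^1_i(-s)$ against $n(i,s)$ does not depend on $\phi$. As in Sec. C, $n-\Lambda$ can be any small element of $\mathbb B$ before time $0$. So $\eta^1=0$, and then $\xi=0$. The vectors $\mathbb EX$ thus span $\mathbb R^{3dM+1}$, and the first $L_0$ of them do so for some $L_0$.

**Variance of the Empirical Moments.** The record is the union of a Poisson process of clusters, with false alarms counted as singletons. Cluster sizes have finite second moments, since the branching is subcritical with Poisson offspring. The Poincaré inequality for Poisson processes (Last & Penrose, 2017, Theorem 18.7) states that a square-integrable functional $V$ satisfies
$$\operatorname{Var}V\le\int\mathbb E(D_{\mathcal C}V)^2\,\mathfrak m(d\mathcal C).$$
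Here $\mathfrak m$ is the intensity measure, and $D_{\mathcal C}V$ is the change caused by adding the cluster $\mathcal C$.

Each coordinate of $X$ or $Z_j$ has the form $P_u(\alpha+Y(F))$, with $u$ and $F$ bounded and supported in a fixed bounded window. Let $V$ be its integral over the allowed shifts. For constants $C_0$ and $C_1$ that do not depend on $T$,
$$|D_{\mathcal C}V|\le C_1\sum_{(i,s)\in\mathcal C,\ 0\le s\le T}\big(1+Y(\mathbf 1_{(s-C_0,s+C_0)})\big).$$
By Cauchy–Schwarz and stationarity, $\mathbb E(D_{\mathcal C}V)^2$ is at most a constant times $|\mathcal C|$ times the number of points of $\mathcal C$ in $[0,T]$. Integrating over the position and shape of the cluster gives $\operatorname{Var}V=O(T)$. Every empirical moment therefore has error $O_P(T^{-1/2})$.

**Putting Together.** For $L\ge L_0$, the population system has full column rank and is solved exactly by $\vartheta_j$. Near this system, the least-squares solution is a smooth function of the moments. The rescaling step is also smooth, since $(\theta_{ijm})_{j,m}\ne0$ for every $i$ by Assumption 5.1. Hence all estimates have error $O_P(T^{-1/2})$. ∎
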